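# The Optimal Convergence Factor of Matrix-Free Methods for Absolute Value Equations with a Singular Value Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang's smoothing Newton method solves $Ax+B|x|=b$ whenever the smallest singular value of $A$ exceeds the largest singular value of $B$. We determine how fast any method can be under this assumption if it uses $A$, $B$ and their transposes only through products with vectors. Suppose that the singular values of $A$ lie in $[\ell,L]$ and $\|B\|\le\rho$, where $0<\rho<\ell<L$ are known. Over problems of unrestricted dimension, the best worst-case convergence factor per two rounds of products is exactly $(L-\ell+2\rho)/(L+\ell)$. The lower bound covers randomized methods, and an explicit iteration attains it from every starting point. We also find the exact factor when the bound on $B$ is replaced by $\|A^{-1}B\|\le\theta<1$.

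**Key words:** Absolute value equations; smoothing Newton method; matrix-free method; lower bound; optimal convergence factor.

## 1 Introduction

For $A,B\in\Re^{n\times n}$ and $b\in\Re^n$, the absolute value equation (AVE) of Rohn [14] is

$$Ax+B|x|=b, \tag{1}$$

with $|x|$ taken componentwise. Caccetta, Qu and Zhou [2] gave a smoothing Newton method for $B=-I$. Jiang [11] treated general $B$, and proved global and local quadratic convergence when $\sigma_{\min}(A)>\sigma_{\max}(B)$. The weaker condition $\|A^{-1}B\|<1$ also ensures unique solvability [17], and a non-monotone smoothing method converges whenever Eq. 1 is uniquely solvable for all $b$ [4]. These results count Newton steps. Each step needs a linear system with a matrix $A+BD$, where $D$ is diagonal with entries in $[-1,1]$. For large problems, methods that avoid exact linear solves have been proposed (see [1, 3, 5]), and the natural measure of cost becomes the number of matrix-vector products.

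In this paper, we ask how far the method of [11] can be improved in that measure. We use the following quantitative forms of the two singular value conditions. The numbers $0<\ell<L$, $\rho$ and $\theta$ are known to the method.

**Assumption 1** *The singular values of $A$ lie in $[\ell,L]$, and $\|B\|\le\rho$, where $0<\rho<\ell$.*

**Assumption 2** *The singular values of $A$ lie in $[\ell,L]$, and $\|A^{-1}B\|\le\theta$, where $0<\theta<1$.*

Under Assumption $i$, every matrix $A+BD$ has condition number at most $\kappa_i$, where

$$\kappa_1:=\frac{L+\rho}{\ell-\rho},\qquad \kappa_2:=\frac{L(1+\theta)}{\ell(1-\theta)}.\qquad\text{We set}\quad q_i:=\frac{\kappa_i-1}{\kappa_i+1}. \tag{2}$$

Thus $q_i$ is the classical convergence factor of conjugate gradients on the normal equations of a *single* Newton system. We prove that it is the optimal factor for the *whole* nonlinear problem.

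More precisely, call a batch of products with $A$ and $B$, or a batch of products with $A^T$ and $B^T$, a *round*. In Section 2 we construct iterations that reduce the error to at most $Cq_i^k$ times its initial value in $2k$ rounds, with $C$ independent of $n$ and $k$. Each iteration uses one product with each of $A$, $B$ and $A^T$. In Section 3 we show that, when $n$ is large relative to $k$ and the batch size, no deterministic or randomized method can guarantee a factor below $q_i^k$. This applies to every matrix-free implementation of a smoothing Newton method, whatever its smoothing function, line search and inner solver.

The closest earlier results concern linear equations. Nemirovsky [13] found their deterministic complexity. Lower bounds of order $\kappa\ln(1/\eta)$ for randomized methods, with condition number $\kappa$ and accuracy $\eta$, are given in [7, 15]. Our lower bounds combine the classical bidiagonal examples with the rotation argument of Chewi et al. [6], adapted to methods that query $A$ and $B$ separately.

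The order $\kappa_i\ln(1/\eta)$ is therefore the expected one. What is new, to our knowledge, is the exact factor, and in particular that the absolute value causes no loss in it. This contrasts with smooth strongly convex minimization, where the optimal factor [8, 16] is strictly worse than for quadratics. The idea of treating the nonlinearity as a feedback of bounded gain is taken from the control approach to algorithm design [12, 16].

Our notation is as follows. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $e$ is the vector of ones, and $e_j$ is the $j$-th unit vector. We put

$$\alpha:=\frac{L+\ell}{2},\qquad p:=\frac{L-\ell}{L+\ell},\qquad\text{so that}\qquad q_1=p+\frac{\rho}{\alpha},\qquad q_2=\frac{p+\theta}{1+p\theta}.$$

Note that $0<p<q_i<1$. Under either assumption, $x\mapsto A^{-1}(b-B|x|)$ is a contraction. Hence Eq. 1 has a unique solution, which we denote by $x^*$.

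## 2 Algorithms and Convergence

The first algorithm evaluates the two terms of Eq. 1 at different points. If we formally set $B=0$ and $\rho=0$, its sequence $\{y^k\}$ is the second order Richardson iteration [9] for the normal equations.

**Algorithm 1** *(A Two-Point Method for Assumption 1)*

**Step 0** *Given $x^0\in\Re^n$, set $q:=q_1$, $y^0:=x^0$, $d^0:=d^{-1}:=0$ and $k:=0$.*

**Step 1** *Compute*

$$d^{k+1}:=2pq\,d^k-p^2q^2d^{k-1}-\alpha^{-2}A^T\big(Ay^k+B|x^k|-b\big). \tag{3}$$

**Step 2** *Set $x^{k+1}:=y^k+d^{k+1}$ and $y^{k+1}:=x^{k+1}-q^2d^k$. Increase $k$ by one and return to Step 1.*

Dividing $A,B,b,\ell,L,\rho$ by $\alpha$ does not change the iterates. In the analysis of Algorithm 1 we therefore take

$$\alpha=1,\qquad \ell=1-p,\qquad L=1+p,\qquad \rho=q-p.$$

Define $v_k$ for $k\ge-2$ by

$$q^kv_k:=\frac{x^0-x^*}{1-q^2}+\sum_{j=1}^{k}d^j,$$

where the sum is empty for $k\le0$. By Step 2 and induction,

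$$y^k-x^*=q^k(v_k-qv_{k-1}),\qquad x^k-x^*=q^k(v_k-v_{k-2}),\qquad k\ge0. \tag{4}$$

We also define

$$a_k:=v_k-v_{k-2},\qquad m_k:=v_k-pv_{k-1},\qquad u_k^{\pm}:=m_k\pm m_{k-1}.$$

With $H:=(A^TA)^{-1}$, let

$$E_k:=\gamma\|a_k\|^2+\gamma_-\langle u_k^-,(L^2H-I)u_k^-\rangle+\gamma_+\langle u_k^+,(I-\ell^2H)u_k^+\rangle, \tag{5}$$

where

$$\gamma:=\frac{q-p}{1-p^2},\qquad \gamma_-:=\frac{1+q}{2(1+p)},\qquad \gamma_+:=\frac{1-q}{2(1-p)}.$$

**Lemma 1** *Under Assumption 1, $\gamma\|a_k\|^2\le E_k$ and $E_{k+1}\le E_k$ for all $k\ge0$.*

**Proof.** The eigenvalues of $H$ lie in $[L^{-2},\ell^{-2}]$. So the last two terms of Eq. 5 are nonnegative, which gives the first inequality.

For the second, put

$$\zeta_k:=m_{k+1}-m_{k-1},\qquad w_k:=(1+pq)m_k-(p+q)m_{k-1},\qquad \delta_k:=q^{-k}B(|x^*|-|x^k|).$$

By Eq. 4, $\|\delta_k\|\le\rho\|a_k\|$. The definitions give

$$a_{k+1}=\zeta_k+pa_k,\qquad u^-_{k+1}=\zeta_k-u_k^-,\qquad u^+_{k+1}=\zeta_k+u_k^+. \tag{6}$$

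They also give $d^k-pq\,d^{k-1}=q^{k-1}(qm_k-m_{k-1})$, and hence

$$d^{k+1}-2pq\,d^k+p^2q^2d^{k-1}=q^k\big(qm_{k+1}-(1+pq)m_k+pm_{k-1}\big)=q^k(q\zeta_k-w_k).$$

Moreover, $Ay^k+B|x^k|-b=q^k\big(A(v_k-qv_{k-1})-\delta_k\big)$. Multiplying Eq. 3 by $q^{-k}H$ therefore yields

$$v_k-qv_{k-1}-Hw_k=A^{-1}\delta_k-qH\zeta_k. \tag{7}$$

The weights satisfy

$$\gamma_--\gamma_+=\gamma,\qquad \gamma_-+\gamma_+=\frac{1-pq}{1-p^2},\qquad \gamma_-L^2-\gamma_+\ell^2=p+q,\qquad \gamma_-L^2+\gamma_+\ell^2=1+pq.$$

It follows that $\gamma_-L^2u_k^-+\gamma_+\ell^2u_k^+=w_k$ and

$$\gamma pa_k+\gamma_-u_k^-+\gamma_+u_k^+=\frac{(q-p)(pv_k-v_{k-1})+(1-pq)(v_k-pv_{k-1})}{1-p^2}=v_k-qv_{k-1}.$$

Now insert Eq. 6 into Eq. 5. The coefficient of $\|\zeta_k\|^2$ is $\gamma-\gamma_-+\gamma_+=0$, and $\gamma(1-p^2)=\rho$. Using the last two identities and then Eq. 7, we obtain

$$\begin{aligned}
E_{k+1}-E_k&=-\rho\|a_k\|^2+(p+q)\langle\zeta_k,H\zeta_k\rangle+2\langle\zeta_k,\,v_k-qv_{k-1}-Hw_k\rangle\\
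&=-\rho\|a_k\|^2-\rho\|A^{-T}\zeta_k\|^2+2\langle A^{-T}\zeta_k,\delta_k\rangle\\
&\le-\rho\big(\|a_k\|-\|A^{-T}\zeta_k\|\big)^2\le0. \qquad\square
\end{aligned}$$

**Theorem 1** *Under Assumption 1, for every $x^0$ and every $k\ge0$, Algorithm 1 satisfies*

$$\|x^k-x^*\|\le C_1q_1^k\|x^0-x^*\|,\qquad C_1:=\Big(1+\frac{4\ell^2}{\rho(\ell-\rho)}\Big)^{1/2}.$$

**Proof.** The constant is invariant under scaling, so we keep $\alpha=1$. We have

$$a_0=x^0-x^*,\qquad u_0^-=\frac{1-pq}{1+q}\,a_0,\qquad u_0^+=\frac{1-pq}{1-q}\,a_0.$$

Hence

$$E_0=\gamma\|a_0\|^2+\frac{(1-pq)^2}{2}\Big\langle a_0,\Big[\frac{L^2H-I}{L(1+q)}+\frac{I-\ell^2H}{\ell(1-q)}\Big]a_0\Big\rangle.$$

The bracket is an affine function of $H$. Its values at $\ell^{-2}$ and $L^{-2}$ are $4p/(\ell^2L(1+q))$ and $4p/(\ell L^2(1-q))$, respectively. The second is larger, because $\ell(1+q)-L(1-q)=2\rho>0$. Since $\gamma=\rho/(\ell L)$, we get

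$$\frac{E_0}{\gamma}\le\Big(1+\frac{2p(1-pq)^2}{L\rho(1-q)}\Big)\|a_0\|^2\le C_1^2\|a_0\|^2.$$

The last step uses $2p\le L$, $1-pq\le1-p^2\le2\ell$ and $1-q=\ell-\rho$. By Lemma 1, $\|a_k\|^2\le E_0/\gamma$, and Eq. 4 gives the result. □

Under Assumption 2, the norm of $B$ may exceed $\ell$, and a different recursion is needed.

**Algorithm 2** *(A Two-Point Method for Assumption 2)*

**Step 0** *Given $x^0\in\Re^n$, set $q:=q_2$, $c_0:=1+q^2-2pq$ and $c_1:=2q-p(1+q^2)$. Set $x^{-1}:=y^0:=x^0$, $d^0:=d^{-1}:=0$ and $k:=0$.*

**Step 1** *Compute*

$$d^{k+1}:=(pq+q^2)d^k-pq^3d^{k-1}-(\ell L)^{-1}A^T\big(Ay^k+B|x^k|-b\big).$$

**Step 2** *Set*

$$\begin{aligned}
y^{k+1}&:=y^k+c_0d^{k+1}-c_1q\,d^k,\\
x^{k+1}&:=x^k+pq(x^k-x^{k-1})+(1-pq)^2(d^{k+1}-q^2d^{k-1}).
\end{aligned}$$

*Increase $k$ by one and return to Step 1.*

We analyze this method through its transfer function. With the constants of Step 0, let $Q(w):=(1-pw)(1-qw)(w-q)$ and

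$$T_h(w):=\frac{(1-pq)^2\,w(1-w^2)}{(1-pw)\,\big[w(c_0-c_1w)-hQ(w)\big]}. \tag{8}$$

**Lemma 2** *For each $h\in[\ell/L,L/\ell]$, the function $T_h$ is holomorphic in $|w|<1$ and satisfies $|T_h|\le1/\theta$ there. Moreover, $T_h(0)=0$ and $T_h(q)=1$.*

**Proof.** The two values follow from Eq. 8 and the identity $c_0-c_1q=(1-q^2)(1-pq)$. Clearing denominators shows that

$$f(w):=\frac{w(c_0-c_1w)}{Q(w)}=\frac{1+pw}{1-pw}+\frac{q(1-w^2)}{(w-q)(1-qw)}.$$

Thus $f(1)=L/\ell$ and $f(-1)=\ell/L$. For $w=\exp(i\psi)$,

$$\operatorname{Im}f(w)=\frac{2p\sin\psi}{|1-pw|^2}-\frac{2q\sin\psi}{|1-qw|^2}=-\frac{2(q-p)(1-pq)\sin\psi}{|1-pw|^2\,|1-qw|^2}. \tag{9}$$

Suppose first that $\ell/L<h<L/\ell$. By Eq. 9 and the values $f(\pm1)$, the function $f-h$ has no zero on the unit circle, and its winding number there is $-1$. The winding number of $Q$ is $1$. So the polynomial $Q(f-h)$, which is the bracket in Eq. 8, has no zero in the closed unit disc.

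Since $\theta(1-pq)=q-p$, Eq. 8 and Eq. 9 give

$$\theta|T_h(w)|=\frac{|\operatorname{Im}f(w)|}{|f(w)-h|}\le1\qquad\text{for }|w|=1.$$

The maximum principle gives the bound inside the disc.

Finally, the denominator in Eq. 8 equals $hq\neq0$ at $w=0$, so the Taylor coefficients of $T_h$ are continuous in $h$. The two endpoint cases now follow from Montel's theorem. □

**Theorem 2** *Under Assumption 2, for every $x^0$ and every $k\ge0$, Algorithm 2 satisfies*

$$\|x^k-x^*\|\le C_2q_2^k\|x^0-x^*\|,\qquad C_2:=\frac{p+\theta}{\theta\sqrt{1-p^2}}.$$

**Proof.** For $k\ge0$, put $\bar x^k:=A^{-1}(b-B|x^k|)$. Then

$$\|\bar x^k-x^*\|\le\theta\|x^k-x^*\|,\qquad A^T(Ay^k+B|x^k|-b)=A^TA(y^k-\bar x^k).$$

Choose an orthonormal eigenbasis of $A^TA$. Consider one coordinate, with eigenvalue $\sigma^2$, and put $h:=\ell L/\sigma^2\in[\ell/L,L/\ell]$.

Let $X,Y,\bar X,\Delta$ be the formal power series in $z$ whose $k$-th coefficients are this coordinate of $x^k-x^0$, $y^k-x^0$, $\bar x^k-x^0$ and $d^k$, respectively. With $w:=qz$, Steps 1 and 2 read

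$$\begin{aligned}
h(1-pw)(1-qw)\Delta&=z(\bar X-Y),\\
(1-z)Y&=(c_0-c_1w)\Delta,\\
(1-z)(1-pw)X&=(1-pq)^2(1-w^2)\Delta.
\end{aligned}$$

Eliminating $Y$ and $\Delta$ gives $X=T_h(qz)\bar X$.

Write $T_h(w)=\sum_{j\ge1}t_jw^j$, and extend the sequences by $x^k:=\bar x^k:=x^0$ for $k<0$. Set

$$a_k:=q^{-k}(x^k-x^*),\qquad \bar a_k:=q^{-k}(\bar x^k-x^*).$$

Because $\sum_jt_jq^j=T_h(q)=1$, in the chosen coordinate we have

$$a_k=\sum_{j\ge1}t_j\bar a_{k-j}\qquad\text{for every integer }k.$$

By Lemma 2 and Parseval's identity, convolution with $\{t_j\}$ has norm at most $1/\theta$ on square summable sequences. Apply this to the sequence that equals $\bar a_j$ for $j<k$ and vanishes for $j\ge k$. Summing over the coordinates gives

$$\sum_{j\le k}\|a_j\|^2\le\theta^{-2}\sum_{j<k}\|\bar a_j\|^2.$$

For $j\ge0$ we have $\|\bar a_j\|\le\theta\|a_j\|$, and for $j<0$ we have $a_j=\bar a_j=q^{|j|}a_0$. Hence, for $k\ge0$,

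$$\|a_k\|^2\le(\theta^{-2}-1)\frac{q^2}{1-q^2}\|a_0\|^2=C_2^2\|a_0\|^2.\qquad\square$$

## 3 Lower Bounds

A *matrix-free method* receives $n$, $b$, a starting point $x^0$ and the constants of the relevant assumption. It learns about $A$ and $B$ only by multiplying vectors of its choice by $A$, $B$, $A^T$ or $B^T$, and it finally returns a vector $\hat x$. It may use random numbers and arbitrary measurable computations. In particular, its vectors need not lie in a Krylov subspace.

Fix an integer $s\ge2$. A *forward round* consists of at most $s$ products with $A$ or $B$. A *transposed round* consists of at most $s$ products with $A^T$ or $B^T$. Products may be chosen adaptively, even within a round. An iteration of Algorithm 1 or 2 takes two rounds. So does a conjugate gradient step on the normal equations of a Newton system.

The hard problems are constructed as follows. Take $A_0,B_0\in\Re^{n_1\times n_1}$ and a unit vector $\xi\in\Re^{n_1}$ such that $(A_0+B_0)\xi$ is a multiple of $e_1$. Let $n:=n_1n_2$, fix a unit vector $\omega\in\Re^{n_2}$, and let $U,V$ be Haar distributed orthogonal matrices of order $n$. Set

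$$\begin{gathered}
A:=U(A_0\otimes I)V^T,\qquad B:=U(B_0\otimes I)V^T,\\
x^0:=e,\qquad x^*:=e+V(\xi\otimes\omega),\qquad b:=(A+B)x^*.
\end{gathered} \tag{10}$$

Then $\|x^0-x^*\|=1$, so $x^*\ge0$ and $x^*$ solves Eq. 1. We write $\tau_j:=\big(\sum_{i>j}\xi_i^2\big)^{1/2}$.

**Lemma 3** *Let a matrix-free method make at most $J$ products on the problem in Eq. 10. Let $\varepsilon\in(0,1)$ and $n_2\ge n_1(J+2)/\varepsilon^2$. In each case below, the stated inequality holds with probability at least $1-\varepsilon$.*

*(i) If $A_0,B_0$ are lower bidiagonal, $U,V$ are independent, and at most $2k$ rounds are used, then $\|\hat x-x^*\|\ge(1-\varepsilon)\tau_k$.*

*(ii) If $A_0,B_0$ are tridiagonal and $U=V$, then $\|\hat x-x^*\|\ge(1-\varepsilon)\tau_{J+1}$.*

**Proof.** (i) We have

$$b=U\big[((A_0+B_0)\otimes I)V^Te+((A_0+B_0)\xi)\otimes\omega\big].$$

So $b$ can be formed by one multiplication by $V^T$ and one by $U$. The same holds for each product with $A$ or $B$, while a transposed product uses $U^T$ and then $V$. At the end we also form $V^T\hat x$. This determines the error, since

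$$\|\hat x-x^*\|=\|V^T\hat x-V^Te-\xi\otimes\omega\|. \tag{11}$$

We reveal $U$ and $V$ only as these multiplications require. At any time, let $\mathcal R$ be the span of the vectors that have been multiplied by $V$ and the vectors that have been returned by $V^T$. Define $\mathcal L$ in the same way for $U$.

By invariance of Haar measure and induction on the multiplications, the following holds conditionally on the history. The matrix $V$ is known on $\mathcal R$, and it is a uniformly distributed isometry from $\mathcal R^\perp$ onto $(V\mathcal R)^\perp$. The same is true, independently, of $U$ and $\mathcal L$.

Hence the component in $\mathcal R^\perp$ of the next vector returned by $V^T$ has a known length and a uniform direction. That vector can therefore be sampled inside $\mathcal R+\operatorname{span}\{g\}$, where $g$ is a fresh standard Gaussian vector. The same applies to $U^T$. At most $J+2$ such vectors $g_1,\dots,g_{J+2}$ are needed, and we draw them in advance.

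Write $g_t=\sum_ie_i\otimes g_{ti}$, and let $W\subseteq\Re^{n_2}$ be the span of all the $g_{ti}$. Put

$$\mathcal K_j:=\operatorname{span}\{e_i\otimes\omega:i\le j\}+\Re^{n_1}\otimes W.$$

Every $g_t$ lies in $\mathcal K_0$. The matrices $A_0\otimes I$ and $B_0\otimes I$ map $\mathcal K_j$ into $\mathcal K_{j+1}$, and their transposes map $\mathcal K_j$ into itself.

After $b$ is formed, $\mathcal R\subseteq\mathcal K_0$ and $\mathcal L\subseteq\mathcal K_1$. Suppose that $\mathcal R\subseteq\mathcal K_i$ and $\mathcal L\subseteq\mathcal K_j$ before a round. A forward round replaces $(i,j)$ by $(i,\max\{j,i+1\})$, and a transposed round replaces it by $(\max\{i,j\},j)$. By induction, after $t$ rounds,

$$\mathcal R\subseteq\mathcal K_{\lceil t/2\rceil},\qquad \mathcal L\subseteq\mathcal K_{\lfloor t/2\rfloor+1}.$$

Thus $V^T\hat x-V^Te\in\mathcal K_k$.

The subspace $\operatorname{span}\{e_i:i>k\}\otimes W^\perp$ is orthogonal to $\mathcal K_k$. Projecting the vector in Eq. 11 onto it gives

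$$\|\hat x-x^*\|\ge\tau_k\big(1-\|\Pi_W\omega\|^2\big)^{1/2},$$

where $\Pi_W$ is the orthogonal projection onto $W$. The law of $W$ is rotation invariant and $\dim W\le n_1(J+2)$, so $\mathbb E\|\Pi_W\omega\|^2\le\varepsilon^2$. By Markov's inequality, $\|\Pi_W\omega\|^2\le\varepsilon$ with probability at least $1-\varepsilon$. This proves (i).

(ii) Now there is one orthogonal matrix and one space $\mathcal R$. After $b$ is formed, $\mathcal R\subseteq\mathcal K_1$, and each product raises the index by at most one. Hence $V^T\hat x-V^Te\in\mathcal K_{J+1}$, and we finish as in (i). □

**Theorem 3** *Let $i\in\{1,2\}$, and fix $s\ge2$, $\varepsilon\in(0,1)$ and the constants in Assumption $i$. For every $k\ge1$ there is a dimension $n=O(k^3)$ with the following property. For each matrix-free method using at most $2k$ rounds, some problem of order $n$ satisfying Assumption $i$, with $x^0=e\ne x^*$, has*

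$$\|\hat x-x^*\|\ge(1-\varepsilon)\,q_i^k\,\|x^0-x^*\|$$

*with probability at least $1-\varepsilon$.*

**Proof.** Let $S$ be the lower shift matrix of order $n_1$, and take $A_0:=\alpha(I-pS)$. Since $\|S\|\le1$, the singular values of $A_0$ lie in $[\ell,L]$.

**Case 1.** For $i=1$, take $B_0:=-\rho S$. Then $\|B_0\|\le\rho$ and $A_0+B_0=\alpha(I-q_1S)$.

**Case 2.** For $i=2$, take $B_0:=-\theta\alpha(S-pI)$. For every $v$,

$$\|(I-pS)v\|^2-\|(S-pI)v\|^2=(1-p^2)(\|v\|^2-\|Sv\|^2)\ge0.$$

As $A_0$ and $B_0$ commute, $\|A_0^{-1}B_0\|=\|B_0A_0^{-1}\|\le\theta$. Moreover, $A_0+B_0=\alpha(1+p\theta)(I-q_2S)$.

In both cases, let $\xi$ be the unit vector proportional to $(1,q_i,\dots,q_i^{n_1-1})^T$. Then $(A_0+B_0)\xi$ is a multiple of $e_1$, the problem in Eq. 10 satisfies Assumption $i$, and

$$\tau_k^2\ge q_i^{2k}\big(1-q_i^{2(n_1-k)}\big).$$

Choose $n_1=k+O(1)$ so that $\tau_k\ge(1-\varepsilon/2)q_i^k$. Apply Lemma 3(i) with $\varepsilon/2$, $J=2ks$ and $n_2=O(k^2)$. This proves the claim for random $U,V$. By averaging, it also holds for some fixed $U,V$. □

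Let $N_i(\eta)$ be the least number of rounds with which a matrix-free method can ensure $\|\hat x-x^*\|\le\eta\|x^0-x^*\|$ with probability at least $1/2$, for all dimensions, all starting points and all problems satisfying Assumption $i$.

**Corollary 1** *For $i\in\{1,2\}$ and $\eta\in(0,1)$,*

$$\frac{2\ln(1/\eta)}{\ln(1/q_i)}-1\le N_i(\eta)\le\frac{2\ln(C_i/\eta)}{\ln(1/q_i)}+2.$$

**Proof.** The upper bound follows from Theorems 1 and 2. If $N$ rounds suffice, then Theorem 3 with $k=\lceil N/2\rceil$ and $\varepsilon\downarrow0$ gives $q_i^k\le\eta$. This is the lower bound. □

The optimal factor does not depend on the stopping criterion. The residual of Eq. 1 and the error are comparable, with constants that depend only on the assumption. Also, the hard problems have $\|x^*\|\le1+\sqrt n=O(k^{3/2})$. So measuring the error relative to $\|x^*\|$, or the residual relative to $\|b\|$, changes the lower bound only by a polynomial factor in $k$.

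In Theorem 3 the matrix $B$ is unknown to the method. For the standard equation $Ax-|x|=b$, Algorithm 1 remains asymptotically optimal when $A$ is ill-conditioned.

**Theorem 4** *Let $B=-I$, $1<\ell<L$ and $\eta\in(0,1)$. Suppose that a matrix-free method using at most $J$ products with $A$ or $A^T$ ensures $\|\hat x-x^*\|\le\eta\|x^0-x^*\|$ with probability at least $1/2$, for all $n$, $b$, $x^0$ and all $A$ with singular values in $[\ell,L]$. Then*

$$J\ge\frac{\sqrt{L^2-\ell^2}}{\ell-1}\ln\frac1\eta-1.$$

*Algorithm 1 with $\rho=1$ needs at most $\frac{L+\ell}{\ell-1}\ln\frac{C_1}{\eta}+2$ such products.*

**Proof.** The last statement follows from Theorem 1 and $\ln(1/q_1)\ge1-q_1=2(\ell-1)/(L+\ell)$.

For the lower bound, put

$$c:=\tfrac12\sqrt{L^2-\ell^2},\qquad A_0:=\ell I+c(S^T-S),\qquad B_0:=-I.$$

The matrix $S^T-S$ is skew-symmetric with norm at most $2$. So the singular values of $A_0$ lie in $[\ell,L]$, and $\|(A_0-I)^{-1}\|\le1/(\ell-1)$.

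Let $r\in(0,1)$ solve $c(1/r-r)=\ell-1$. Then

$$(A_0-I)(1,r,\dots,r^{n_1-1})^T=(c/r)e_1-cr^{n_1}e_{n_1}.$$

Let $\xi$ be the unit vector proportional to $(A_0-I)^{-1}e_1$. The last identity shows that $\tau_{J+1}\to r^{J+1}$ as $n_1\to\infty$.

Taking $U=V$ in Eq. 10 gives $B=-I$. Lemma 3(ii), with $\varepsilon\downarrow0$, then yields $r^{J+1}\le\eta$. The result follows because

$$\ln(1/r)=\operatorname{arsinh}\frac{\ell-1}{2c}\le\frac{\ell-1}{2c}.\qquad\square$$

As $\eta\to0$, the ratio of the two bounds in Theorem 4 tends to $\sqrt{(L+\ell)/(L-\ell)}$, which is close to $1$ when $L/\ell$ is large.

## 4 Final Remarks

We have found the optimal dimension-independent convergence factor of matrix-free methods for Eq. 1, under the assumption of [11] and under its relaxation $\|A^{-1}B\|<1$. In this sense the nonlinear equation is exactly as hard as one linear system with the condition number bound in Eq. 2. Quadratic convergence of the outer iteration cannot improve this worst-case factor.

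Section 2 uses only that $x\mapsto|x|$ is nonexpansive. Theorems 1 and 2 therefore also hold for the smoothed equations of [11] with a fixed smoothing parameter, and for the second-order cone equations of [10]. The lower bounds hold for the latter too: in Eq. 10, replace $e$ by a point whose unit ball lies in the cone.

The algorithms need the bounds in Assumption 1 or 2, and our analysis is in exact arithmetic. The lower bounds concern large dimensions and say nothing about methods that read or factorize the matrices. We have not determined the best constants $C_i$, the exact factor for $B=-I$, or the complexity under unique solvability alone.
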